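\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\I}{\mathcal I}
\newcommand{\eapp}{\mathcal E_{\tt app}}
\newcommand{\rhoin}{\rho_{\tt in}}
\newcommand{\rhoout}{\rho_{\tt out}}
\DeclareMathOperator*{\osc}{osc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{A One-Pass Proof of the Excess Risk Bound for Retraining after
Cross-Validation based Hyperparameter Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the bound of Ram, Gray, Samulowitz and
Bramble on the excess risk of a model retrained on all the data after hold-out
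hyperparameter selection. One supermartingale covers training, validation and
retraining. The proof needs only an inequality about a single observation and
the Azuma--Hoeffding inequality, and we prove each in a few lines. The same
argument bounds the excess risk without retraining, and both bounds have smaller
constants than the originals. One term of the original statement presumes that
the training and validation sets together exhaust the sample. We show that the
printed bound can fail otherwise, and prove the corrected bound for every split.
\end{abstract}

\section{Introduction}

A common way to tune a learning method has three stages. One fits a model for
each hyperparameter (HP) on a training set, selects the HP with the least error
on a held-out set, and fits that HP again on all the data.
\citet[Theorem 3.2]{ram23} bound the excess risk of the resulting model. Their
bound decreases by the amount that retraining lowers the empirical risk, and this
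motivates their heuristic for deciding whether to retrain.

Their proof treats the stages separately. It applies Hoeffding's inequality
twice and a uniform deviation theorem of \citet{bm02} four times, and then adds
up the failure probabilities. The uniform deviation theorem itself rests on three
results: McDiarmid's inequality, symmetrization, and the contraction principle.

\paragraph{Our contributions.}
We address two questions.
\begin{tcolorbox}
\textsf{[Q1]} \emph{Does the retraining bound have a direct proof that needs
none of these three results?}
\tcblower
\textsf{[Q2]} \emph{The bound subtracts the larger of two empirical quantities.
What does the second one contribute?}
\end{tcolorbox}

For \textsf{Q1}, we start from the Rademacher averages in the bound and replace
their random signs by real observations, one at a time. This gives a
supermartingale whose final value controls the excess risk. The proof has one
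induction over the sample and one failure event per HP.

For \textsf{Q2}, the second quantity never exceeds the first when the split uses
every observation, which is the case that the original proof treats. For other
splits, the printed bound can be false because of one coefficient in the second
quantity. We correct that coefficient and otherwise recover the theorem as
stated.

\paragraph{Outline.}
The setting and a deterministic decomposition are in \S\ref{sec:dec}, and the
bounds are in \S\ref{sec:bound}. We discuss earlier work in \S\ref{sec:rel} and
conclude in \S\ref{sec:conc}. Appendix~\ref{app:proofs} has the proofs, and
Appendix~\ref{app:ex} has the counterexample.

\section{Decomposing the excess risk}\label{sec:dec}

We use the setting of \citet{ram23}. Let $z_i=(x_i,y_i)$, $1\le i\le n$, be
independent draws from a distribution $P$ on $\mathcal X\times\mathcal Y$, where
$\mathcal Y\subset\mathbb R$. The loss $\ell:\mathcal Y\times\mathcal Y\to[0,B]$
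is $\beta$-Lipschitz in its second argument, with $B,\beta>0$. Write
$\ell_f(z)=\ell(y,f(x))$. The first $m$ observations form the training set and
the next $\mu$ form the validation set, where $m,\mu\ge1$ and $m+\mu\le n$. The
true, empirical and validation risks are
\[
E(f)=\E\,\ell_f(z),\qquad
E_k(f)=\frac1k\sum_{i=1}^k\ell_f(z_i),\qquad
E^v_\mu(f)=\frac1\mu\sum_{i=m+1}^{m+\mu}\ell_f(z_i).
\]

Each of the $L$ HPs $\lambda\in\Lambda$ indexes a class $\F_\lambda$ of functions
$\mathcal X\to\mathcal Y$. Let $\bar f_\lambda$, $\hat g_{m,\lambda}$ and
$\hat f_{n,\lambda}$ minimize $E$, $E_m$ and $E_n$, respectively, over
$\F_\lambda$. The approximation risk is
$\eapp(\lambda)=E(\bar f_\lambda)-E(f^\star)$, where $f^\star$ is the Bayes
predictor. Given tolerances $\rhoin,\rhoout\ge0$, the procedure is as follows.
\begin{enumerate}
\item \emph{Training.} From the training set alone, compute for each $\lambda$ a
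model $g_\lambda\in\F_\lambda$ with
$E_m(g_\lambda)\le E_m(\hat g_{m,\lambda})+\rhoin$.
\item \emph{Validation.} Select an HP $\hat\lambda$ that minimizes
$E^v_\mu(g_\lambda)$.
\item \emph{Retraining.} Compute $\tilde f\in\F_{\hat\lambda}$ with
$E_n(\tilde f)\le E_n(\hat f_{n,\hat\lambda})+\rhoout$.
\end{enumerate}
Our $g_\lambda$ and $\tilde f$ are their $\tilde{\mathrm g}_{m,\lambda}$ and
$\tilde f_{n,\hat\lambda}$. If training is randomized, we condition on its
independent random seed. The \emph{empirical risk improvement} is
\[
\I=E_n(g_{\hat\lambda})-E_n(\tilde f).
\]

With independent uniform signs $\sigma_i$, the Rademacher complexity is
\[
\R_k(\F)=\E\sup_{f\in\F}\frac1k\sum_{i=1}^k\sigma_if(x_i),
\]
taken to be $+\infty$ if $\sup_{f\in\F}|f(x)|$ is not integrable. This is at most
the complexity of \citet{bm02}, which has an absolute value and a factor of two.
Our upper bounds therefore hold under either convention. As usual, all suprema
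and selections are assumed measurable.

\subsection{One random variable per hyperparameter}

Let
\[
A=\min_{\lambda\in\Lambda}\{2\beta\R_m(\F_\lambda)+\eapp(\lambda)\},
\]
let $\lambda_0$ attain this minimum, and put $h=\bar f_{\lambda_0}$. Neither
$\lambda_0$ nor $h$ depends on the sample. Write $\Delta_k=E-E_k$ and
$\Delta^v=E-E^v_\mu$. The definitions of $g_{\lambda_0}$, $\hat\lambda$ and $\I$
give, in turn,
\begin{align*}
E(g_{\lambda_0})-E(h)&\le\Delta_m(g_{\lambda_0})-\Delta_m(h)+\rhoin,\\
E(g_{\hat\lambda})-E(g_{\lambda_0})
  &\le\Delta^v(g_{\hat\lambda})-\Delta^v(g_{\lambda_0}),\\
E(\tilde f)-E(g_{\hat\lambda})
  &=\Delta_n(\tilde f)-\Delta_n(g_{\hat\lambda})-\I.
\end{align*}
These are the comparisons made by \citet{ram23}. We add them before making any
probability estimate. Write $\osc=\sup-\inf$, let $s\in\{0,1\}$ indicate whether
we retrain, and set
\[
W^s_\lambda=s\osc_{\F_\lambda}\Delta_n+\sup_{\F_{\lambda_0}}\Delta_m
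-\Delta_m(h)+\Delta^v(g_\lambda)-\Delta^v(g_{\lambda_0}).
\]
Adding the first two comparisons, or all three, shows that for every sample
\begin{equation}\label{eq:dec}
E(g_{\hat\lambda})-E(h)\le W^0_{\hat\lambda}+\rhoin,
\qquad
E(\tilde f)-E(h)\le W^1_{\hat\lambda}+\rhoin-\I.
\end{equation}
It remains to bound the upper tail of $W^s_\lambda$ for a fixed $\lambda$.

\section{Bounding the excess risk}\label{sec:bound}

Fix $\delta\in(0,1)$. We begin with the model that is not retrained.

\begin{theorem}\label{thm:g}
In the setting of \S\ref{sec:dec}, with probability at least $1-\delta$,
\[
E(g_{\hat\lambda})-E(f^\star)\le A+\rhoin
+B\sqrt{2\Big(\frac1m+\frac1\mu\Big)\log\frac L\delta}.
\]
\end{theorem}

The main result concerns the retrained model.

\begin{theorem}\label{thm:f}
In the setting of \S\ref{sec:dec}, with probability at least $1-\delta$,
\[
E(\tilde f)-E(f^\star)\le A+4\beta\R_n(\F_{\hat\lambda})+\rhoin
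+B\sqrt{2\Big(\frac5n+\frac1m+\frac1\mu\Big)\log\frac L\delta}-\I.
\]
\end{theorem}

These are the cases $s=0$ and $s=1$ of one argument, given in
Appendix~\ref{app:main}. Applying McDiarmid's inequality to $W^s_\lambda$ would
not give these rates, since changing one training point can change $g_\lambda$
completely. Our process reveals the training points first. The models $g_\lambda$
enter it only at the validation points, when they are already fixed.

\subsection{Recovering the original bounds}

Let $\I_0=E_n(\hat g_{m,\hat\lambda})-E_n(\hat f_{n,\hat\lambda})$ be the
improvement between the exact minimizers, and put
\begin{equation}\label{eq:ibar}
\bar\I=\max\Big\{\I,\ \I_0-\rhoout-\frac{n-m}{n}B\Big\}.
\end{equation}

\begin{corollary}[Theorems 3.1 and 3.2 of Ram et al.]\label{cor}
Let $A'=\min_\lambda\{8\beta\R_m(\F_\lambda)+\eapp(\lambda)\}$ and
$B'=2B\sqrt{\log(2(L+2)/\delta)}$. Each of the following holds with probability
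at least $1-\delta$:
\begin{align}
E(g_{\hat\lambda})-E(f^\star)&\le A'+\rhoin
+2B\sqrt{\log\frac{2(L+1)}\delta}
\Big(\frac2{\sqrt{2m}}+\frac1{\sqrt{2\mu}}\Big),\label{eq:oldg}\\
E(\tilde f)-E(f^\star)&\le A'+8\beta\R_n(\F_{\hat\lambda})+\rhoin
+B'\Big(\frac2{\sqrt{2n}}+\frac2{\sqrt{2m}}+\frac1{\sqrt{2\mu}}\Big)-\bar\I.
\label{eq:oldf}
\end{align}
\end{corollary}

Appendix~\ref{app:cor} derives this by comparing terms. \citet{ram23} write
$\mu/n$ where \eqref{eq:ibar} has $(n-m)/n$. The statements are identical when
$m+\mu=n$, and their proof uses this equality. Their hypotheses also allow
$m+\mu<n$, but in that range the version with $\mu/n$ is false in general
(Proposition~\ref{prop:ex}).

\section{Related work}\label{sec:rel}

The retraining bound, the quantity $\I$ and the comparisons behind
\eqref{eq:dec} are due to \citet{ram23}, following a workshop version
\citep{ram21}. We know of no later proof of that bound. Oracle inequalities for
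the hold-out without retraining are classical; see \citet{bbl05}, \citet{bm06}
and \citet{mal21}, who also obtain faster rates under further assumptions.

The shortest earlier route we know combines those comparisons with the textbook
Rademacher bound \citep[Chapter 26]{ssbd14}. That bound uses bounded differences
\citep{mcd89}, symmetrization of the whole sample, and contraction \citep{lt91}.
Recent expositions still carry out concentration and symmetrization separately
\citep{bss26}. Table~\ref{tab} compares this route with ours. Our elementary
steps are classical: an independent copy, an exchange of two functions, and an
exponential moment. The saving is that we prove each for a single observation
and let one induction carry them through all three stages. The smaller constants
are a by-product. Careful use of the textbook tools also gives the coefficients
$2\beta$ and $4\beta$.

\begin{table}[ht]
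\centering
\caption{The two proofs, with cited results expanded.}\label{tab}
\begin{tabular}{lll}
\toprule
& \citet{ram23} & This paper\\
\midrule
Uniform deviation theorem & used four times & not used\\
Passage to $\R_k(\F)$ & symmetrization, then contraction & Lemma~\ref{lem:swap}\\
Concentration & McDiarmid and Hoeffding, by stage & Lemma~\ref{lem:az}, once\\
Failure events counted & $2L+4$ & $L$\\
\bottomrule
\end{tabular}
\end{table}

The original count also treats inequalities at the random index $\hat\lambda$ as
single events, although they require a union bound over $\Lambda$. Our $L$ events
account for this dependence.

Two ideas are borrowed. The exchange of functions in Lemma~\ref{lem:swap} comes
from the proof of contraction by \citet{mz03}; see also \citet{maurer16}.
Potentials that combine an observed past with a future of random signs are the
\emph{random playout} relaxations of online learning \citep{cbs11,rss12,rs16}.
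The one-step arguments of \citet{rss12} are close relatives of
Lemma~\ref{lem:swap}, and \citet{frongillo25} interprets their relaxations as
supermartingales. Our contribution is to build one such potential for training,
validation and retraining together, and to obtain the tail bound from its
increments.

\section{Conclusions}\label{sec:conc}

The retraining bound follows from one supermartingale per HP, with no uniform
deviation theorem as an intermediate step (\textsf{Q1}). The observed improvement
$\I$ is the only improvement term needed: the second term of the original bound
is redundant for exhaustive splits and can invalidate the bound for other splits
(\textsf{Q2}). Like the original theorem, our argument concerns a single split
and does not cover $k$-fold cross-validation.

\appendix

\section{Detailed proofs}\label{app:proofs}

We use one standard inequality \citep{hoeffding63,azuma67,mcd89}, and include its
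proof.

\begin{lemma}[Azuma--Hoeffding]\label{lem:az}
Let $M_j$ be a real function of $z_1,\dots,z_j$, with $M_0$ constant. Suppose
that, for all fixed $z_1,\dots,z_{j-1}$, we have $\E_{z_j}M_j\le M_{j-1}$, and
that changing $z_j$ changes $M_j$ by at most $c_j$. If $C=\sum_{j=1}^nc_j^2>0$,
then $\Pr(M_n>M_0+r)\le e^{-2r^2/C}$ for all $r>0$.
\end{lemma}

\begin{proof}
The function $\psi(t)=\log\E_{z_j}e^{t(M_j-M_{j-1})}$ has $\psi(0)=0$ and
$\psi'(0)\le0$. Its second derivative is the variance, under a tilted law, of a
variable confined to an interval of length $c_j$, so $\psi''\le c_j^2/4$. Hence
$\psi(t)\le t^2c_j^2/8$ for $t\ge0$. By induction,
$\E e^{t(M_n-M_0)}\le e^{t^2C/8}$. Apply Markov's inequality with $t=4r/C$.
\end{proof}

\subsection{Replacing one observation}

\begin{lemma}\label{lem:swap}
Let $z=(x,y)\sim P$, let $\sigma$ be an independent uniform sign, and let $\F$ be
a class with $\E\sup_{f\in\F}|f(x)|<\infty$. Put $\xi(f)=E(f)-\ell_f(z)$ and
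$\eta(f)=2\beta\sigma f(x)$. For every fixed bounded $u:\F\to\mathbb R$ and
either choice of sign,
\[
\E\sup_\F(u\pm\xi)\le\E\sup_\F(u\pm\eta).
\]
\end{lemma}

\begin{proof}
Let $z'=(x',y')$ be an independent copy of $z$, and put
$D(f)=\ell_f(z')-\ell_f(z)$. Then $\xi=\E_{z'}D$, and the processes $D$ and $-D$
have the same law. By Jensen's inequality and then the Lipschitz condition,
\begin{align*}
2\,\E\sup_\F(u\pm\xi)
&\le\E\Big[\sup_\F(u+D)+\sup_\F(u-D)\Big]\\
&\le\E\sup_{f,g\in\F}\big\{u(f)+u(g)+\beta|f(x)-g(x)|+\beta|f(x')-g(x')|\big\}\\
&\overset{(a)}\le\E\sup_{f,g\in\F}\big\{u(f)+u(g)+2\beta|f(x)-g(x)|\big\}\\
&\overset{(b)}=2\,\E\sup_\F(u\pm\eta).
\end{align*}
Step $(a)$ bounds the supremum of an average by the average of the suprema, and
uses that $x$ and $x'$ have the same law. In $(b)$, the absolute value can be
dropped because $f$ and $g$ can be exchanged. The supremum then splits into two,
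one for each value of $\sigma$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:g} and~\ref{thm:f}}\label{app:main}

\begin{proof}
Fix $s\in\{0,1\}$ and $\lambda\in\Lambda$. Terms multiplied by $s$ are omitted
when $s=0$. We claim that, with probability at least $1-\delta/L$,
\begin{equation}\label{eq:claim}
W^s_\lambda\le4s\beta\R_n(\F_\lambda)+2\beta\R_m(\F_{\lambda_0})
+B\sqrt{2\Big(\frac{5s}n+\frac1m+\frac1\mu\Big)\log\frac L\delta}.
\end{equation}
By a union bound, \eqref{eq:claim} then holds at $\hat\lambda$ with probability
at least $1-\delta$. Substituting it into \eqref{eq:dec} and adding
$E(h)-E(f^\star)=\eapp(\lambda_0)$ gives the two theorems.

To prove the claim, we may assume that its right side is finite. Let
$\xi_i(f)=E(f)-\ell_f(z_i)$. Let $\eta_1,\dots,\eta_n$ be independent copies of
the process $\eta$ in Lemma~\ref{lem:swap}, independent of the sample. For
$k\in\{m,n\}$ and $0\le j\le n$, define
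\[
H_{k,j}=\frac1k\Big(\sum_{i\le\min(j,k)}\xi_i+\sum_{j<i\le k}\eta_i\Big),
\qquad
d_i=\begin{cases}
-\xi_i(h)/m,&i\le m,\\
\big(\xi_i(g_\lambda)-\xi_i(g_{\lambda_0})\big)/\mu,&m<i\le m+\mu,\\
0,&i>m+\mu,
\end{cases}
\]
and
\[
M_j=\E_\eta\Big[s\osc_{\F_\lambda}H_{n,j}+\sup_{\F_{\lambda_0}}H_{m,j}\Big]
+\sum_{i\le j}d_i .
\]
This is a function of $z_1,\dots,z_j$. Since $\osc H=\sup H+\sup(-H)$ and the
$\eta_i$ are symmetric, its endpoints are
\[
M_0=4s\beta\R_n(\F_\lambda)+2\beta\R_m(\F_{\lambda_0}),\qquad M_n=W^s_\lambda .
\]
We fix $z_1,\dots,z_{j-1}$ and check the two conditions of Lemma~\ref{lem:az}.

\emph{Mean.} Each supremum in $M_j$ has the form $\sup(\pm H_{k,j})$. Step $j$
leaves it unchanged if $j>k$, and otherwise replaces $\eta_j$ by $\xi_j$. Apply
Lemma~\ref{lem:swap} conditionally on $\eta_{j+1},\dots,\eta_n$, with $u$ the sum
of the other $k-1$ terms of $\pm kH_{k,j}$. It shows that the replacement does
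not increase the expected supremum. Also $\E_{z_j}d_j=0$, because $h$ is
nonrandom and, for $j>m$, the models $g_\lambda$ and $g_{\lambda_0}$ are already
fixed. Hence $\E_{z_j}M_j\le M_{j-1}$.

\emph{Range.} Changing $z_j$ changes every $\xi_j(f)$ by at most $B$, so it
changes the oscillation term by at most $2sB/n$. At a training index, it also
changes each of $\sup H_{m,j}$ and $d_j$ by at most $B/m$. At a validation index,
it also changes $d_j$ by at most $2B/\mu$. Nothing else changes. We may thus take
$c_j=2B(s/n+w_j)$, where $w_j$ is $1/m$ at training indices, $1/\mu$ at
validation indices, and $0$ elsewhere. Since $\sum_jw_j=2$,
$\sum_jw_j^2=1/m+1/\mu$ and $s^2=s$,
\[
C=\sum_{j=1}^nc_j^2=4B^2\Big(\frac{5s}n+\frac1m+\frac1\mu\Big).
\]
Lemma~\ref{lem:az} with $r=\sqrt{(C/2)\log(L/\delta)}$ gives \eqref{eq:claim}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:cor}

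\begin{proof}
The model $\hat g_{m,\hat\lambda}$ has no larger total loss than
$g_{\hat\lambda}$ on the training set, and their losses differ by at most $B$ at
each of the other $n-m$ points. Therefore
\[
\I_0-\I=\big[E_n(\hat g_{m,\hat\lambda})-E_n(g_{\hat\lambda})\big]
+\big[E_n(\tilde f)-E_n(\hat f_{n,\hat\lambda})\big]\le\frac{n-m}nB+\rhoout .
\]
This is the estimate that \citet{ram23} make for $m+\mu=n$, and it shows that
$\bar\I=\I$. Rademacher complexities are nonnegative, so $A\le A'$ and
$4\beta\R_n\le8\beta\R_n$. Finally, since $m\le n$,
\[
\sqrt{\frac{5s}n+\frac1m+\frac1\mu}
\le\sqrt{\frac{4s}n+\frac4m+\frac1\mu}
\le\frac{2s}{\sqrt n}+\frac2{\sqrt m}+\frac1{\sqrt\mu}
\qquad(s=0,1).
\]
After enlarging the logarithms, Theorems~\ref{thm:g} and~\ref{thm:f} give
\eqref{eq:oldg} and \eqref{eq:oldf}.
\end{proof}

\section{Splits that do not use every observation}\label{app:ex}

\begin{proposition}\label{prop:ex}
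Replace $(n-m)/n$ by $\mu/n$ in \eqref{eq:ibar}. For every $\delta\in(0,1)$,
there is a learning problem, with $m=\mu$ fixed, for which the probability that
\eqref{eq:oldf} holds tends to zero as $n\to\infty$.
\end{proposition}

\begin{proof}
Take $\mathcal Y=[0,1]$, $\ell(y,y')=|y-y'|$, $B=\beta=1$ and $L=2$. Fix an
integer $m=\mu>32(B')^2$. Let $x$ be uniform on $\mathcal X=\{1,\dots,8m\}$ and
let $y=0$, so that $E(f^\star)=0$. Identifying numbers with constant functions,
set
\[
\F_1=\{\tfrac14\},\qquad
\F_2=\{\tfrac18\}\cup
\{\mathbf 1_{\mathcal X\setminus S}:S\subset\mathcal X,\ |S|=m\}.
\]
With $\rhoin=1/8$ and $\rhoout=0$, the outputs $g_1=1/4$ and $g_2=1/8$ are valid
for every training set. They give $\hat\lambda=2$.

Some indicator in $\F_2$ vanishes on all the training inputs. Every exact
minimizer $\hat g_{m,2}$ is therefore an indicator, and has true risk $7/8$. The
least true risk in $\F_2$ is $1/8$. Since $\F_2$ is finite and does not depend on
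$n$, the law of large numbers gives $\max_{\F_2}|E_n-E|\to0$ almost surely. Hence
$\I_0-\rhoout-(\mu/n)B\to3/4$.

Moreover, $\R_n(\F_2)\le|\F_2|/\sqrt n\to0$, and $A'\le1/4$ because
$\R_m(\F_1)=0$. Almost surely, the limit superior of the right side of
\eqref{eq:oldf} is thus at most
\[
\frac14+\frac18+\frac{3B'}{\sqrt{2m}}-\frac34<0,
\]
while its left side is nonnegative.
\end{proof}

The example does not depend on our normalization of $\R_k$. Under that of
\citet{bm02}, the last display increases by at most $4/\sqrt m$, and it remains
negative for large $m$.

\end{document}
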